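# A Short Proof of Timescale-Separation Stability for Droop-Controlled Inverter-Based Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized dynamics of a distribution grid with dynamic lines and droop-controlled inverters whose filters share one time constant. Baros, Hadjicostis and O'Sullivan showed that this system is stable if its slow and fast subsystems are stable and two timescale parameters lie below explicit bounds. We derive their theorem from one elementary lemma, applied twice. The lemma evaluates the slow Lyapunov inequality at two points instead of one and combines the results by the parallelogram law. The self-interaction terms that the classical argument estimates separately then need no estimate. We obtain the same Lyapunov function, under bounds that have fewer constants and are at least as large. A single-inverter example illustrates the improvement.

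## I. Introduction

Distribution grids draw a growing share of their power from sources connected through inverters. Droop control [2] lets these sources share load using local measurements. It also couples voltage angles, filtered power measurements and line currents, which evolve at very different speeds. A useful stability test should treat these three groups of variables one at a time.

Early studies computed the eigenvalues of detailed small-signal models [3]. Lyapunov conditions for networks with static lines were given in [4], and the influence of line dynamics was examined in [5], [6]. In [1], Baros, Hadjicostis and O'Sullivan obtained explicit conditions for the full linearized grid. Their proof follows the composite Lyapunov method of Saberi and Khalil [7], [8, Ch. 7]. For each separation of timescales, that method verifies four inequalities involving five constants and then optimizes a weight. It was extended to nested systems in [9]. Other routes to timescale bounds use frequency-domain conditions [10] or contraction theory [11], and give bounds in terms of different data.

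***Contributions.*** We give a self-contained proof of the main result of [1], its Theorem 2. The error coordinates, the composite function and its weights are those of [1], [7], [8]. Our contribution is the estimate of the derivative in Lemma 1, which we have not seen elsewhere. It uses linearity, whereas [7] also covers nonlinear systems. The lemma replaces the four interconnection corollaries of [1], and the full dynamics never have to be multiplied out. It also removes one of the five constants. Under the same hypotheses (equal filter time constants, stable slow and fast subsystems), the bounds of the form $\alpha\alpha'/(\alpha\gamma+\beta\beta')$ in [1], where $\gamma\ge0$, become $\alpha\alpha'/(\beta\beta')$. A discrepancy between two definitions of one constant in [1] is addressed in Remark 1.

Section II recalls the model and Section III states the result to be proved. Section IV contains our results, Section V an example, and Section VI our conclusions. The proofs are in the Appendix.

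## II. Review of Inverter-based Power Grid Model

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

### A. Linearized Grid

The grid has $N$ inverters, $M$ lines, constant-impedance loads at the inverter buses, and a feeder of fixed voltage. Inverter $i$ has voltage phasor $U_i=V_ie^{\mathrm j\delta_i}$. Its power output $p_i+\mathrm jq_i$ is $U_i$ times the conjugate of the current it supplies. Line $k$, from bus $i$ to bus $l$, carries the current $I_k=I_{D,k}+\mathrm jI_{Q,k}$ and has $R_k,L_k>0$. With nominal frequency $\omega_b$ and set-points marked by $d$, the model of [1] is

$$
\begin{aligned}
\dot\delta_i&=\omega_i-\omega_b,\\
T_{P,i}\,\dot\omega_i&=-\omega_i+\omega_{d,i}-k_{p,i}(p_i-p_{d,i}),\\
T_{Q,i}\,\dot V_i&=-V_i+V_{d,i}-k_{q,i}(q_i-q_{d,i}),\\
(L_k/\omega_b)\,\dot I_k&=-(R_k+\mathrm jX_k)I_k+U_i-U_l .
\end{aligned}
$$

**Assumption 1.** All $T_{P,i}$ and $T_{Q,i}$ equal $\varepsilon_1>0$.

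Let $\varepsilon_2$ be the geometric mean of the numbers $L_k/\omega_b$, and let $\varepsilon_3:=\varepsilon_2/\varepsilon_1$. Denote the deviations from an equilibrium by $x=\Delta\delta$, $z=(\Delta\omega,\Delta V)$ and $y=(\Delta I_D,\Delta I_Q)$. The linearization is

$$
\begin{aligned}
\dot x&=A_{xz}z,\\
\varepsilon_1\dot z&=A_{zx}x+A_{zz}z+A_{zy}y,\\
\varepsilon_2\dot y&=D_2(A_{yx}x+A_{yz}z+A_{yy}y).
\end{aligned}\tag{1}
$$

Here $A_{xz}=[\,I_N\ \ 0\,]$ and $A_{yy}=\begin{bmatrix}-R&X\\-X&-R\end{bmatrix}$, where $R,X,L$ are the diagonal matrices of line parameters, and $D_2=\varepsilon_2\omega_b\operatorname{diag}(L,L)^{-1}$.

### B. Slow, Fast and Very-fast Subsystems

Since $A_{yy}+A_{yy}^T\prec0$, the matrix $A_{yy}$ is invertible. Set

$$
\begin{gathered}
A_{0x}:=-A_{yy}^{-1}A_{yx},\qquad A_{0z}:=-A_{yy}^{-1}A_{yz},\qquad \tilde A_{yy}:=D_2A_{yy},\\
\tilde A_{zz}:=A_{zz}+A_{zy}A_{0z},\qquad \tilde A_{zx}:=A_{zx}+A_{zy}A_{0x},\\
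\Gamma_0:=-\tilde A_{zz}^{-1}\tilde A_{zx},\qquad A^{(s)}:=A_{xz}\Gamma_0 .
\end{gathered}
$$

**Assumption 2.** The matrices $\tilde A_{zz}$ and $A^{(s)}$ are Hurwitz.

The frequencies do not enter the line equations, so the first $N$ columns of $A_{0z}$ vanish. Hence $\tilde A_{zz}$ is block triangular with diagonal blocks $-I_N$ and some matrix $E$. Assumption 2 is thus the hypothesis of [1] that $E$ and $A^{(s)}$ are Hurwitz.

It also forces $M\ge N$, because every inverter must be connected to the feeder. Otherwise, rotating all phasors of an island would give a curve of equilibria, and $A^{(s)}$ would be singular.

Fix any $P,H,P_\xi\succ0$ for which

$$
-(A^{(s)T}P+PA^{(s)}),\qquad -(\tilde A_{zz}^TH+H\tilde A_{zz}),\qquad -(\tilde A_{yy}^TP_\xi+P_\xi\tilde A_{yy})
$$

are positive definite. Call their smallest eigenvalues $\alpha_1$, $\alpha_2$ and $\alpha_4$, respectively. Such $P,H$ exist by Assumption 2, and $P_\xi=D_2^{-1}$ is always a valid choice.

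### C. Error Coordinates

Let $\eta:=z-\Gamma_0x$, $\xi:=y-A_{0x}x-A_{0z}z$ and $w:=(x,\eta)$. Then (1) gives

$$
\varepsilon_1\dot z=\tilde A_{zz}\eta+A_{zy}\xi,\qquad \varepsilon_2\dot y=\tilde A_{yy}\xi .
$$

The *reduced-order grid* is obtained by setting $\xi=0$:

$$
\dot x=A^{(s)}x+A_{xz}\eta,\qquad \dot\eta=\varepsilon_1^{-1}\tilde A_{zz}\eta-\Gamma_0\dot x. \tag{2}
$$

Write (2) as $dw/dt_z=A_rw$ in the time $t_z:=t/\varepsilon_1$. The *full grid* (1) is then

$$
\frac{dw}{dt_z}=A_rw+B_r\xi,\qquad \frac{d\xi}{dt_z}=\varepsilon_3^{-1}\tilde A_{yy}\xi-G_r\frac{dw}{dt_z}, \tag{3}
$$

with $B_r:=\begin{bmatrix}0\\A_{zy}\end{bmatrix}$ and $G_r:=[\,A_{0x}+A_{0z}\Gamma_0\ \ \ A_{0z}\,]$.

## III. Problem Formulation

Let $\beta_1,\dots,\beta_4$ be any positive numbers with

$$
\begin{aligned}
\beta_1&\ge\|2PA_{xz}\|,&\beta_2&\ge\|2H\Gamma_0A^{(s)}\|,\\
\beta_3&\ge\|2d_1HA_{zy}\|,&\beta_4&\ge\|2P_\xi G_rA_r\|,
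\end{aligned}\tag{4}
$$

where $d_1:=\beta_1/(\beta_1+\beta_2)$. With $d_2:=\beta_3/(\beta_3+\beta_4)$, define

$$
v:=(1-d_1)x^TPx+d_1\eta^TH\eta,\qquad \mathcal V:=(1-d_2)v+d_2\,\xi^TP_\xi\xi,
$$

$$
K_1:=\begin{bmatrix}(1-d_1)\alpha_1&-d_1\beta_2\\-d_1\beta_2&d_1\alpha_2/\varepsilon_1\end{bmatrix}.
$$

The constants of [1] are one instance of (4). There, $\beta_1,\beta_2,\beta_3$ equal the norms in (4), and

$$
\beta_4=\sqrt2\max(\|\Theta_{\xi x}\|,\|\Theta_{\xi\eta}\|),\qquad [\,\Theta_{\xi x}\ \ \Theta_{\xi\eta}\,]=\Theta:=2P_\xi G_rA_r .
$$

This value is at least $\|\Theta\|$ by the Cauchy–Schwarz inequality. The two blocks are written out in [1, (27)–(28)], where the terms $\tilde A_{zz}\Gamma_0+\tilde A_{zx}$ cancel. Positivity of the $\beta_i$ is implicit in [1], since the weights must lie in $(0,1)$.

In addition, [1] uses

$$
\gamma_1:=-\lambda_{\min}(2H\Gamma_0A_{xz}),\qquad \gamma_2:=-\lambda_{\min}(2P_\xi A_{0z}A_{zy}),
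$$

$$
Q_v:=K_1-\operatorname{diag}(0,d_1\gamma_1),\qquad \alpha_3:=\varepsilon_1\lambda_{\min}(Q_v).
$$

The matrices defining $\gamma_1,\gamma_2$ need not be symmetric. We allow their $\lambda_{\min}$ to mean either the smallest real part of an eigenvalue or the smallest eigenvalue of the symmetric part.

**Problem 1** (Theorem 2 of [1]). Under Assumptions 1 and 2, suppose that

$$
\varepsilon_1<\varepsilon_1^*:=\frac{\alpha_1\alpha_2}{\alpha_1\gamma_1+\beta_1\beta_2},\qquad
\varepsilon_3<\varepsilon_3^*:=\frac{\alpha_3\alpha_4}{\alpha_3\gamma_2+\beta_3\beta_4}. \tag{5}
$$

Show that $\mathcal V$ is a Lyapunov function for (3) and that the origin is asymptotically stable.

**Remark 1.** The factor $\sqrt2$ appears in [1, Corollary 1] and its proof, but is missing from the list of constants that closes [1, Theorem 2]. That theorem assumes the inequality of the corollary,

$$
-\xi^T\Theta w-2\xi^TP_\xi A_{0z}A_{zy}\xi\le\beta_4\|w\|\|\xi\|+\gamma_2\|\xi\|^2\quad\text{for all }w,\xi .
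$$

Letting $\|w\|\to\infty$ shows that this implies $\beta_4\ge\|\Theta\|$. So (4) covers every value of $\beta_4$ for which the hypothesis of [1] holds, with or without the $\sqrt2$. We claim nothing for smaller values.

## IV. Main Results

### A. A Two-timescale Lemma

Systems (2) and (3) have the same form: the faster error is driven by the velocity of the slower state. One lemma therefore serves for both.

**Lemma 1.** *Consider the linear system*

$$
\dot u=Au+B\zeta,\qquad \dot\zeta=F\zeta-G\dot u .
$$

*Let $S,T\succ0$ and $a,b,c>0$ satisfy $ab>c^2$ and*

$$
A^TS+SA\preceq-aI,\qquad F^TT+TF\preceq-bI,\qquad \|2SB\|\le c,\qquad \|2TGA\|\le c .
$$

*Then $K:=\begin{bmatrix}a&-c\\-c&b\end{bmatrix}$ is positive definite, and $\Phi:=u^TSu+\zeta^TT\zeta$ satisfies*

$$
\dot\Phi\le-\lambda_{\min}(K)\,(\|u\|^2+\|\zeta\|^2).
$$

The classical argument bounds the term $-2\zeta^TTGB\zeta$ of $\dot\Phi$ separately, which is the source of $\gamma_1$ and $\gamma_2$. We instead write $B\zeta=Ae$. The term then becomes the cross term $-2\zeta^TTGAu$ with $e$ in place of $u$, and the Lyapunov inequality for $A$, evaluated at $e$, pays for it. The weights $d_1,d_2$ are the ones that make the two norm bounds in the lemma equal.

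### B. Stability of Reduced-order Inverter-based Power Grid

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the constants satisfy (4). If*

$$
\varepsilon_1<\bar\varepsilon_1:=\frac{\alpha_1\alpha_2}{\beta_1\beta_2},
$$

*then $\bar\alpha_3:=\varepsilon_1\lambda_{\min}(K_1)$ is positive, and $dv/dt_z\le-\bar\alpha_3\|w\|^2$ along (2).*

### C. Stability of Full Inverter-based Power Grid

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose also that*

$$
\varepsilon_3<\bar\varepsilon_3:=\frac{\bar\alpha_3\alpha_4}{\beta_3\beta_4}.
$$

*Then the derivative of $\mathcal V$ along (3) is negative definite, and the origin of the full linearized grid is exponentially stable.*

These conditions contain those of [1].

**Corollary 1.** *Under Assumptions 1 and 2 and with constants satisfying (4), the inequalities (5) imply $\varepsilon_1<\bar\varepsilon_1$ and $\varepsilon_3<\bar\varepsilon_3$. Hence the assertion of Problem 1 holds.*

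## V. Numerical Validation

The following example can be checked by hand. One inverter without load is joined to the feeder by a line with $R=X=L=1/2$. Take $\omega_b=120\pi$, $k_p=1$, $k_q=0$, and the equilibrium with $\delta=0$, $V=1$ and zero current. Then

$$
A_{zy}=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\quad
\tilde A_{zz}=\begin{bmatrix}-1&-1\\0&-1\end{bmatrix},\quad
\Gamma_0=\begin{bmatrix}-1\\0\end{bmatrix},\quad
G_r=\begin{bmatrix}1&0&1\\1&0&-1\end{bmatrix},
$$

and $A^{(s)}=-1$. Choosing $P=1$, $H=P_\xi=I_2$ and equality in (4) gives

$$
\alpha_1=\beta_1=\beta_2=\gamma_1=2,\qquad \alpha_2=\alpha_4=\beta_3=1 .
$$

Thus $\varepsilon_1^*=1/4$, while $\bar\varepsilon_1=1/2$.

For $\varepsilon_1=1/3$, condition (5) fails. On the other hand, $\bar\alpha_3=(5-\sqrt{17})/12$ and $\beta_4=2\sqrt2$, so $\bar\varepsilon_3\approx0.0258$. Since $\varepsilon_3\approx0.0040$, Theorem 2 certifies stability with the same Lyapunov matrices.

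The new bounds remain only sufficient. We do not claim that they remove the large conservatism reported in [1] for the IEEE 13-bus feeder.

## VI. Conclusions

The stability theorem of [1] for linearized droop-controlled grids follows from two applications of one quadratic inequality. Under the same assumptions, the argument yields the same Lyapunov function and shows that the constants $\gamma_1$ and $\gamma_2$ can be dropped from the timescale bounds.

## Appendix

***Proof of Lemma 1.*** The Lyapunov inequality makes $A$ invertible. Put $e:=A^{-1}B\zeta$ and $r:=(\|u\|^2+\|e\|^2)^{1/2}$. Then $\dot u=A(u+e)$ and $u^TSAe=e^TSAe+(u-e)^TSB\zeta$, so

$$
\begin{aligned}
\dot\Phi&=2u^TSAu+2e^TSAe+2\zeta^TTF\zeta+2(u-e)^TSB\zeta-2\zeta^TTGA(u+e)\\
&\le-ar^2-b\|\zeta\|^2+c\|\zeta\|\big(\|u-e\|+\|u+e\|\big).
\end{aligned}
$$

The parallelogram law gives $\|u-e\|^2+\|u+e\|^2=2r^2$, hence $\|u-e\|+\|u+e\|\le2r$. Therefore

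$$
\dot\Phi\le-ar^2+2cr\|\zeta\|-b\|\zeta\|^2\le-\lambda_{\min}(K)\,(r^2+\|\zeta\|^2).
$$

Finally, $K\succ0$ because $a>0$ and $ab>c^2$, and $r\ge\|u\|$. ∎

***Proof of Theorem 1.*** Apply Lemma 1 to (2) with $S=(1-d_1)P$, $T=d_1H$ and

$$
a=(1-d_1)\alpha_1,\qquad b=d_1\alpha_2/\varepsilon_1,\qquad c=(1-d_1)\beta_1=d_1\beta_2 .
$$

The norm bounds hold by (4), and $ab>c^2$ is the condition $\varepsilon_1<\bar\varepsilon_1$. Here $\Phi=v$ and $K=K_1$, and $dv/dt_z=\varepsilon_1\dot v$. ∎

***Proof of Theorem 2.*** Let $S_v:=\operatorname{diag}((1-d_1)P,\,d_1H)$. Theorem 1 says that $A_r^TS_v+S_vA_r\preceq-\bar\alpha_3I$. Apply Lemma 1 to (3) with $S=(1-d_2)S_v$, $T=d_2P_\xi$ and

$$
a=(1-d_2)\bar\alpha_3,\qquad b=d_2\alpha_4/\varepsilon_3,\qquad c=(1-d_2)\beta_3=d_2\beta_4 .
$$

Since $\|2S_vB_r\|=\|2d_1HA_{zy}\|$, the norm bounds hold by (4), and $ab>c^2$ is the condition $\varepsilon_3<\bar\varepsilon_3$. So the positive definite quadratic form $\Phi=\mathcal V$ has a negative definite derivative, which gives exponential stability. ∎

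***Proof of Corollary 1.*** The matrices defining $\gamma_1$ and $\gamma_2$ have sizes $2N$ and $2M\ge2N$. They contain the factors $A_{xz}$ and $A_{0z}$, respectively, each of rank at most $N$. Both are therefore singular, so $\gamma_1,\gamma_2\ge0$ under either meaning of $\lambda_{\min}$.

It follows that $\varepsilon_1^*\le\bar\varepsilon_1$ and $Q_v\preceq K_1$. The condition $\varepsilon_1<\varepsilon_1^*$ says that $\det Q_v>0$, and the first diagonal entry of $Q_v$ is positive. Hence $0<\alpha_3\le\bar\alpha_3$, and

$$
\varepsilon_3^*\le\frac{\alpha_3\alpha_4}{\beta_3\beta_4}\le\bar\varepsilon_3 .
$$

Theorem 2 now applies. ∎
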